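\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Starvation at Light Load: Utilization Bounds for Greedy Scheduling of Periodic Tasks with Reward Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limits of the Greedy Maximizer, the on-line policy of Hou and Kumar for periodic tasks with individual reward requirements. Although it is a 2-approximation policy, we show that it can starve a task forever in feasible systems of arbitrarily small load. We then determine how its utilization bound depends on $\kappa$, the largest ratio between two positive marginal rewards of one task. If all marginal rewards are positive, the bound is exactly the root $\rho\in(0,1]$ of $(1-\rho)e^{\rho}=1-1/\kappa$, which is asymptotic to $\sqrt{2/\kappa}$. If marginal rewards may drop to zero, the bound is $(1+o(1))\ln\kappa/\kappa$ as $\kappa\to\infty$. For $\kappa=1$ and harmonic periods, this second bound is exactly $1-1/e$. We also prove that the factor 2 cannot be lowered to 1.31, even for harmonic periods. It can be lowered to 1.55 in general and to 1.42 for harmonic periods.
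\end{abstract}

\section{Introduction}

Many periodic workloads benefit from a job that is only partly executed, and the benefit grows with the service that the job receives. Hou and Kumar \cite{HK} proposed a model for such workloads in which each task demands its own long-term average reward. They characterized the feasible demands and gave a simple on-line policy, the \emph{Greedy Maximizer}, which serves the task with the largest product of debt and marginal reward. They proved that it is feasibility optimal for equal periods and a 2-approximation in general. In their simulations it came close to optimal, and they judged the factor 2 to be pessimistic. Their one negative example concerns a single frame with prescribed debts. It does not exhibit a feasible system that the policy fails to fulfill.

A factor of 2 says nothing about a system in which some task needs more than half of its full reward, however fast the processor is. The customary guarantee in real-time scheduling is instead a \emph{utilization bound} \cite{LL}. Define the \emph{load} of a system as the least fraction of the processor with which all requirements can be met. An optimal scheduler handles every load up to 1. We ask how small the load must be before the Greedy Maximizer is safe.

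We show that no positive load is small enough. In fact, two tasks of arbitrarily small load defeat every way of replacing the debts by multipliers that are fixed during a frame and not all zero. The relevant parameter is the \emph{spread} $\kappa$, the largest ratio between two positive marginal rewards of the same task. We prove the following utilization bounds, each by a counterexample and a matching guarantee.
\begin{itemize}
\item If every slot of service earns a positive reward, the bound is exactly the root $\rho_\kappa\in(0,1]$ of $(1-\rho)e^\rho=1-1/\kappa$. For example, $\rho_{10}\approx0.39$ and $\rho_{100}\approx0.135$.
\item If jobs may stop earning reward, as in imprecise computation, the bound falls to $(1+o(1))\ln\kappa/\kappa$ as $\kappa\to\infty$.
\item If rewards are linear up to a cap and periods are harmonic, the bound is exactly $1-1/e$.
\end{itemize}
The first two guarantees hold for arbitrary periods, while all counterexamples have harmonic periods. The counterexamples start from the initial state prescribed in \cite{HK} and work under any tie-breaking. In those for the first two bounds, every task misses its requirement and one task is never executed.

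The same tools locate the approximation factor. It is at least 1.31 and at most 1.55, and at most 1.42 for harmonic periods. Both upper bounds lie below $e/(e-1)$, which the frame-by-frame criterion of \cite{HK} cannot pass.

The cause of failure is simple. A task with a long period blocks whole periods of a task with a short one, and valuable service is lost. The blocked task then tries to repay its debt with service of little value, and this consumes the rest of the processor. The work lies in making every task fall behind, including the longest, so that the debts never correct the order of service.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} gives the model and the two-task example. Section \ref{sec:tools} develops one tool for guarantees and one for counterexamples. Sections \ref{sec:strict}, \ref{sec:capped} and \ref{sec:linear} prove the three utilization bounds. Section \ref{sec:approx} treats the approximation factor, and Section \ref{sec:end} lists what remains open.

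\section{Related Work}\label{sec:related}

Rewards for partial execution come from the imprecise computation model of Chung, Liu, and Lin \cite{CLL} and the IRIS model of Dey, Kurose, and Towsley \cite{DKT}. Aydin et al.\ \cite{AMMM} maximize total reward for concave reward functions. The closest work is \cite{HK}, from which we take the model, the policy, the feasibility condition, and the quadratic drift argument. We know of no earlier utilization bound for this policy.

The Greedy Maximizer is a relative of the longest-queue-first and largest-deficit-first policies. Dimakis and Walrand \cite{DW} introduced local pooling for the former. We borrow their fluid-limit argument on the set of longest queues in Section \ref{sec:linear}. Kang et al.\ \cite{KWJY} and Du and de Veciana \cite{DV} bound the efficiency ratio of the latter, which measures how far requirements must be scaled down. On one shared channel with general Markovian traffic this ratio is $1/2$, and Tsanikidis and Ghaderi \cite{TG} obtain $1-1/e$ with a different, randomized policy. These results do not give load thresholds for concave rewards.

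Hajek \cite{H} shows that serving the most valuable packet has competitive factor $1/2$ for arbitrary arrivals and deadlines. Basu et al.\ \cite{BSSS} prove a factor $1-1/e$ for greedy play of blocking bandits, where an arm becomes available a fixed time after it is played. Lemma \ref{lem:share} is an estimate of the same kind for fixed periods. We derive it from the one-sided maximal inequality of Riesz \cite{R}, whose short discrete proof we include.

\section{System Model}\label{sec:model}

We use the model of \cite{HK}, with average rewards measured per slot rather than per frame. A finite set $S$ of tasks shares one processor in slotted time. Task $X$ has period $\tau_X$, and all tasks begin a period at time 0. A \emph{frame} has length $T=\mathrm{lcm}\{\tau_X\}$. Periods are \emph{harmonic} if, of any two, one divides the other.

The \emph{action} $(X,i)$ is the $i$th execution of $X$ within a period. It earns $r^i_X$, where $r^1_X\ge\dots\ge r^{\tau_X}_X\ge0$. We say that it has \emph{size} $1/\tau_X$. Let $c_X$ be the total size of the actions of $X$ with positive reward, and let $Q_X=\sum_i r^i_X/\tau_X$ be the full reward of $X$.

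Let $\tilde q_X(k)$ be the reward of $X$ in frame $k$, divided by $T$. Each task has a requirement $q^*_X>0$. A policy \emph{fulfills} the system if $\liminf_k\frac1k\sum_{l\le k}\tilde q_X(l)\ge q^*_X$ for all $X$. The system is \emph{feasible} if some policy fulfills it, and \emph{strictly feasible} if $[(1+\epsilon)q^*_X]$ is feasible for some $\epsilon>0$. A \emph{$p$-approximation policy} fulfills $[q^*_X]$ whenever $[pq^*_X]$ is strictly feasible.

\begin{definition}
The \emph{load} $x_X$ of task $X$ is the minimum of $\sum_i f^i_X$ subject to $0\le f^i_X\le1/\tau_X$ and $\sum_i f^i_Xr^i_X=q^*_X$. The load of the system is $\rho=\sum_X x_X$.
\end{definition}

By \cite[Theorem 4]{HK}, a system is feasible if and only if $q^*_X\le Q_X$ for all $X$ and $\rho\le1$. The load $x_X$ is continuous and strictly increasing in $q^*_X$. Hence strict feasibility means that all these inequalities are strict.

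The Greedy Maximizer \cite[Algorithm 2]{HK} starts from zero debts and updates them before every frame, including the first, when no reward has yet been earned. The debts used in frame $k$ are therefore given by
\[
d_X(1)=q^*_X,\quad d_X(k+1)=[d_X(k)+q^*_X-\tilde q_X(k)]^+.
\]
The \emph{weight} of $(X,i)$ in frame $k$ is $d_X(k)r^i_X$. In each slot the policy executes a task whose next action has the largest weight, with ties broken arbitrarily. Since $d_X(k+1)\ge\sum_{l\le k}(q^*_X-\tilde q_X(l))$, the system is fulfilled if all debts are $o(k)$.

\begin{definition}
A system has \emph{spread at most $\kappa$} if $r^1_X\le\kappa r^i_X$ whenever $r^i_X>0$. Its rewards are \emph{strictly increasing} if $r^{\tau_X}_X>0$ for all $X$.
\end{definition}

\begin{definition}
The \emph{utilization bound} for a class of systems is the largest $u\in[0,1]$ such that the Greedy Maximizer fulfills every strictly feasible system in the class with load below $u$. We write $U(\kappa)$ for the systems of spread at most $\kappa$, and $U^+(\kappa)$ for those among them with strictly increasing rewards.
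\end{definition}

\begin{definition}
The Greedy Maximizer \emph{fails completely} on a system if, under any tie-breaking, no task meets its requirement and some task is never executed.
\end{definition}

\subsection{Why the Spread Must Be Bounded}

Without a limit on the spread there is no positive utilization bound, and no other definition of debt can restore one. A \emph{multiplier policy} chooses numbers $d_X\ge0$, not all zero, at the start of each frame in any manner. It then schedules the frame greedily with weights $d_Xr^i_X$.

\begin{theorem}\label{thm:two}
For each integer $N\ge4$ there is a strictly feasible system of two tasks, with harmonic periods and load $3/N$, that no multiplier policy fulfills.
\end{theorem}
\begin{IEEEproof}
Task $A$ has period $N^2$, and its first $N$ actions earn $4N^3$ each. Task $B$ has period $N$, and its first action earns $2N^3$. All other actions earn 1. Let $q^*_A=4N^2+1/N$ and $q^*_B=2N^2$. Then $x_A=2/N$ and $x_B=1/N$, and the system is strictly feasible.

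In a frame with $d_A<d_B$, task $A$ executes no action of reward 1. Thus $\tilde q_A\le4N^2$ and $\tilde q_B\le2N^2+1$. In a frame with $d_A\ge d_B$, task $A$ occupies the whole first period of $B$. Thus $\tilde q_A\le4N^2+1$ and $\tilde q_B\le2N^2-2N+1$. Task $A$ needs frames of the second kind to have lower density at least $1/N$. Task $B$ needs them to have upper density at most $1/(2N)$.
\end{IEEEproof}

One of the two tasks falls short in every frame, so the debts are never both zero. The theorem therefore applies to the Greedy Maximizer.

\section{Analysis of a Frame}\label{sec:tools}

\subsection{Guaranteed Service}

We first record the drift argument in a form that applies to a subset of the tasks. We omit the frame index when it is clear.

\begin{lemma}\label{lem:drift}
Let $B\subseteq S$. Suppose there are constants $\gamma_X>0$ and $c>0$ such that $\sum_{X\in B}\gamma_Xd_X(\tilde q_X-q^*_X)\ge c\sum_{X\in B}d_X$ in every frame. Then the debts of the tasks in $B$ are bounded.
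\end{lemma}
\begin{IEEEproof}
In one frame, $\sum_{X\in B}\gamma_Xd_X^2$ grows by at most $C-2c\sum_{X\in B}d_X$ for a constant $C$. So it never grows by more than $C$, and it decreases whenever it is large.
\end{IEEEproof}

Fix a frame and a level $\lambda>0$. An action is \emph{heavy} if its weight is at least $\lambda$. A slot is \emph{low} if the action executed in it is not heavy. A task that still has a heavy action left has a heavy next action. Hence, in a period that contains a low slot, all heavy actions of the task are executed before the first low slot.

\begin{lemma}\label{lem:cover}
Let $\mathcal A$ be a set of heavy actions of total size $D$, and let $\Lambda$ be a set of low slots. Let $M$ be the number of pairs $(a,P)$ in which $a\in\mathcal A$ and $P$ is a period of the task of $a$ that meets $\Lambda$. Then $M\ge|\Lambda|(e^D-1)$.
\end{lemma}
\begin{IEEEproof}
Assume $\Lambda\ne\varnothing$. The \emph{density} of an interval $J$ of slots is $|J\cap\Lambda|/|J|$. The periods of a task partition the frame, so the densities of $P$, summed over the $M$ pairs, equal $D|\Lambda|$.

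For $0<\beta\le1$, let $E_\beta$ be the set of slots at which some interval of density at least $\beta$ begins. Repeatedly take such an interval at the first slot of $E_\beta$ not yet covered. These intervals are disjoint and cover $E_\beta$, so $|E_\beta|\le|\Lambda|/\beta$. Also $\Lambda\subseteq E_\beta$.

Consider a pair in which $P$ has density at least $\beta$. The action $a$ is executed in $P$ before all of $P\cap\Lambda$, so its slot lies in $E_\beta\setminus\Lambda$. Different pairs use different slots. Therefore
\[
D|\Lambda|\le\int_0^1\min\Big\{M,\frac{|\Lambda|}{\beta}-|\Lambda|\Big\}d\beta=|\Lambda|\ln\Big(1+\frac{M}{|\Lambda|}\Big).
\]
\end{IEEEproof}

For $B\subseteq S$, let $D(\lambda)$ be the total size of the heavy actions of $B$, and let $s(\lambda)$ be the fraction of the frame spent on them. Let $x(\lambda)$ be the sum of $f^i_X$ over these actions, where $f$ attains the loads. Then $x(\lambda)\le\min\{\rho,D(\lambda)\}$ and
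\begin{equation}\label{eq:layers}
\sum_{X\in B}d_X\tilde q_X=\int_0^\infty\! s\,d\lambda,\qquad \sum_{X\in B}d_Xq^*_X=\int_0^\infty\! x\,d\lambda.
\end{equation}

\begin{lemma}\label{lem:share}
With $\theta=\sum_{X\notin B}c_X$, we have $s(\lambda)\ge(1-\theta)(1-e^{-D(\lambda)})$.
\end{lemma}
\begin{IEEEproof}
The fraction of low slots is at least $1-\theta-s$. Lemma \ref{lem:cover}, applied to all low slots, gives $s\ge(1-\theta-s)(e^D-1)$. Now solve for $s$.
\end{IEEEproof}

\subsection{Schedules That Repeat Forever}

Our counterexamples are easiest to describe by random variables, although the resulting systems are deterministic. Let $V_1,\dots,V_n$ be independent and non-negative, each with finitely many values and rational probabilities. Assume that:
\begin{enumerate}
\item no two of them share a positive value;
\item for $j<n$, both $V_j=0$ and $V_j>0$ have positive probability;
\item the least value $v$ of $V_n$ is at least 1, and is smaller than all positive values of the other variables.
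\end{enumerate}
The maximum is always attained by a unique index, which we say \emph{wins}. Let $g_j=E[V_j\mathbf 1\{j\text{ wins}\}]$. By the assumptions, $g_j>0$. Choose numbers $\nu_j\in[0,v)$ and $\epsilon\in(0,1)$, and a common denominator $N$ of the probabilities.

Task $j$ has period $N^{n-j+1}$. For each positive value $\lambda$ of $V_j$, it has \emph{listed} actions of \emph{nominal weight} $\lambda$, with total size
\[
\Pr\{V_j=\lambda\text{ and }V_i<\lambda\text{ for all }i>j\}.
\]
Its remaining actions have nominal weight $\nu_j$. The reward of an action is its nominal weight divided by $\sqrt{g_j}$, and $q^*_j=(1+\epsilon)\sqrt{g_j}$. Spread and load may be computed in nominal units, in which the requirement is $(1+\epsilon)g_j$. We add a task $Z$ with period 1, reward $\epsilon$, and requirement $\epsilon^2$. Its load is $\epsilon$.

\begin{lemma}\label{lem:repeat}
In every frame of this system, task $j$ earns $g_j$ in nominal units and $Z$ is not executed. Hence the Greedy Maximizer fails completely.
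\end{lemma}
\begin{IEEEproof}
Suppose that $d_j(k)=(1+k\epsilon)\sqrt{g_j}$ for all $j$ and $d_Z(k)=k\epsilon^2$, as holds for $k=1$. Then the weights of tasks $1,\dots,n$ are $1+k\epsilon$ times their nominal weights. The weight of $Z$ is $k\epsilon^3<(1+k\epsilon)v$.

Write a slot $t$ of the frame in base $N$ as $(t_1,\dots,t_n)$, with $t_1$ most significant. A period of task $j$ is obtained by fixing $t_1,\dots,t_{j-1}$. Realize $V_j$ as a non-increasing function of the digit $t_j$. Call a slot \emph{$j$-marked} if $V_j(t_j)>V_i(t_i)$ for all $i>j$. The listed actions of $j$, in order, correspond to the $j$-marked slots of a period, in order, and have nominal weights $V_j(t_j)$.

We show by induction on $t$ that the winner at $t$ is executed, with nominal weight $W=\max_iV_i(t_i)\ge v$. Fix $j$ and let $F=\max_{i<j}V_i(t_i)$, with $F=0$ for $j=1$. This value is constant over the current period of $j$. So far in this period, $j$ has been executed exactly in the $j$-marked slots with $V_j>F$.

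If $V_j(t_j)>F$, these are all the earlier $j$-marked slots. The next action of $j$ then corresponds to the first $j$-marked slot from $t$ on, or is unlisted. If $j$ wins, its nominal weight is $W$. Otherwise its nominal weight is at most $\max\{V_j(t_j),\nu_j\}<W$.

If $V_j(t_j)\le F$, then $j$ does not win, and all its listed actions above $F$ have been executed. No listed action of $j$ has nominal weight $F$. So its next action is below $F$ or unlisted, and in both cases is below $W$.

The winner is thus the unique choice of the policy, also against $Z$. Task $j$ earns $\tilde q_j(k)=\sqrt{g_j}$, and the debts in frame $k+1$ have the assumed form.
\end{IEEEproof}

\section{Strictly Increasing Rewards}\label{sec:strict}

In our first family of systems, each task has a short part of high value followed by a long part of low value. The high parts are served in order of decreasing period, and the low parts fill the remaining time. The parameter $p$ is needed in Section \ref{sec:approx}.

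\begin{lemma}\label{lem:twolevel}
Let $\kappa>1$ and $p\ge1$, and let $\sigma\in(0,1)$ be rational. Suppose that
\begin{gather}
\kappa\int_0^\sigma(1-pe^{-y})^+dy>pe^{-\sigma},\label{eq:absorb}\\
\sigma+\kappa(p-1-\ln p)<\bar\rho\le1.\label{eq:cost}
\end{gather}
Then the Greedy Maximizer fails completely on a system with harmonic periods, strictly increasing rewards, and spread at most $\kappa$, for which $[pq^*_X]$ is strictly feasible with load below $\bar\rho$.
\end{lemma}
\begin{IEEEproof}
Let $u=\sigma/n$ and $z_j=\kappa u(1-p(1-u)^{j-1})$ for $1\le j\le n$. Write $z_j^+$ and $z_j^-$ for the positive and negative parts. As $n\to\infty$, $\sum_jz_j^+$ tends to the left side of (\ref{eq:absorb}). Since (\ref{eq:absorb}) forces $\sigma>\ln p$, the sum $\sum_jz_j^-$ tends to $\kappa(p-1-\ln p)$. For large $n$ we therefore have $\sigma+\sum_jz_j^-<\bar\rho$, and there are rationals $\ell_j\ge0$ with
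\[
p\ell_j\le z_j^+,\qquad \ell_n>0,\qquad \textstyle\sum_j\ell_j=(1-u)^n.
\]

For small $\eta>0$, let $V_j=\kappa-j\eta$ with probability $u$. Let $V_j=1+(n+1-j)\eta$ with probability $(1-u)\ell_j/(\ell_j+\dots+\ell_n)$, and let $V_j=0$ otherwise. Take $\nu_j=1$. All nominal weights lie in $[1,\kappa]$, and Lemma \ref{lem:repeat} applies with $v=1+\eta$.

Index $j$ wins with its high value with probability $u(1-u)^{j-1}$, and with its low value with probability $\ell_j$. As $\eta,\epsilon\to0$,
\[
p(1+\epsilon)g_j\to\kappa u-z_j+p\ell_j\le\kappa u+z_j^-.
\]
Task $j$ has actions of nominal weight $\kappa-j\eta$ with total size $u$, and all its other actions have nominal weight at least 1. It can thus earn $pq^*_j$ with load at most $u+z_j^-+o(1)$. For small $\eta$ and $\epsilon$ the total, including $Z$, is below $\bar\rho$. Each load is then below 1 and all rewards are positive, so $pq^*_X<Q_X$ for all $X$.
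\end{IEEEproof}

The function $(1-\rho)e^\rho$ decreases from 1 to 0 on $[0,1]$ and equals $1-\rho^2/2+O(\rho^3)$. Hence $(1-\rho)e^\rho=1-1/\kappa$ has a unique root $\rho_\kappa\in(0,1]$, and $\rho_\kappa\sim\sqrt{2/\kappa}$ as $\kappa\to\infty$.

\begin{theorem}\label{thm:strict}
For every $\kappa\ge1$, $U^+(\kappa)=\rho_\kappa$. For $\kappa>1$, the Greedy Maximizer fails completely on strictly feasible harmonic systems of this class with load arbitrarily close to $\rho_\kappa$.
\end{theorem}
\begin{IEEEproof}
For $p=1$, condition (\ref{eq:absorb}) reads $\kappa(\sigma-1+e^{-\sigma})>e^{-\sigma}$, which means $\sigma>\rho_\kappa$. Condition (\ref{eq:cost}) reads $\sigma<\bar\rho\le1$. Lemma \ref{lem:twolevel} thus supplies the counterexamples.

Now let $\rho<\rho_\kappa$, with arbitrary periods, and take $B=S$. In a given frame let $w=\max_Xd_Xr^{\tau_X}_X$. The task attaining $w$ always has a next action of weight at least $w$, so $s(\lambda)=1$ for $\lambda\le w$. No weight exceeds $\kappa w$. For $w<\lambda\le\kappa w$, Lemma \ref{lem:share} gives
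\[
x-s\le x-1+e^{-x}\le\rho-1+e^{-\rho}.
\]
By (\ref{eq:layers}),
\begin{align*}
\sum_Xd_X(\tilde q_X-q^*_X)&\ge w\,[1-\rho-(\kappa-1)(\rho-1+e^{-\rho})]\\
&=w\,[\kappa(1-\rho)-(\kappa-1)e^{-\rho}].
\end{align*}
The last bracket is positive, and $w$ is at least a fixed positive multiple of $\sum_Xd_X$. Lemma \ref{lem:drift} completes the proof.
\end{IEEEproof}

\section{Rewards with a Cap}\label{sec:capped}

In the last proof, all executed actions had weights within a factor $\kappa$ of each other. When marginal rewards may vanish, the weights can range much more widely. The low part of one task can then block the high part of the next, and the losses compound.

\begin{theorem}\label{thm:cascade}
Let $\kappa>1$ and $\bar\rho>\ln\kappa/(\kappa-1)$. The Greedy Maximizer fails completely on a strictly feasible harmonic system of spread at most $\kappa$ and load below $\bar\rho$.
\end{theorem}
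\begin{IEEEproof}
Since $\ln\kappa/(\kappa-1)$ is continuous and below 1, we may assume that $\kappa$ is rational and $\bar\rho\le1$. We apply Lemma \ref{lem:repeat} to variables $H_1,\dots,H_m,C_1,\dots,C_n$, in this order, with $n\ge2$. The $C_j$ carry almost all of the load. The $H_i$ ensure that no task earns its full reward.

Let $a_j=\kappa(2\kappa)^{n-j}$ and $u_j=1/(n+(\kappa-1)(j-1))$. Let $C_j=a_j$ with probability $u_j$, let $C_j=a_j/\kappa$ with probability $\frac1{n-j+1}-u_j$, and let $C_j=0$ otherwise. Then $C_n$ is always positive and $v=1$. The variables $C_1,\dots,C_{j-1}$ all vanish with probability $(n-j+1)/n$, and $C_j$ can win only when they do. So the task of $C_j$ earns at most
\[
\frac{n-j+1}{n}\cdot\frac{a_j}{\kappa}\Big((\kappa-1)u_j+\frac1{n-j+1}\Big)=a_ju_j.
\]
Its actions of nominal weight $a_j$ have total size $u_j$. Its load in the limit $\epsilon\to0$ is therefore at most $u_j$. As $n\to\infty$,
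\[
\sum_ju_j\to\int_0^1\frac{dy}{1+(\kappa-1)y}=\frac{\ln\kappa}{\kappa-1}.
\]
Fix $n$ with $\sum_ju_j<\bar\rho$.

Choose $1<b_1<\dots<b_m$ with $b_1<\kappa$, $b_i<\kappa b_{i-1}$ for $i\ge2$, and $b_m>a_1$. For $i\ge2$ choose $b'_i$ with $\max\{1,b_i/\kappa\}<b'_i<b_{i-1}$. We can keep these numbers distinct from each other and from the values of the $C_j$. Let $\eta>0$ be a small rational. Let $H_1=b_1$ with probability $\eta$. For $i\ge2$, let $H_i$ equal $b_i$ and $b'_i$ with probability $\eta$ each. Otherwise $H_i=0$. The unlisted actions of $H_1$ have nominal weight $b_1/\kappa<v$, and all other unlisted actions have nominal weight 0. The spread is at most $\kappa$.

Every task earns strictly less than its full reward. The task of $H_1$ never executes its unlisted actions. For $i\ge2$, the task of $H_i$ has listed actions of nominal weight $b'_i$, since $b'_i>v$, and it loses them in periods with $H_{i-1}=b_{i-1}$. The task of $C_j$ loses all periods with $H_m=b_m$. Hence $q^*_X<Q_X$ for all $X$ when $\epsilon$ is small.

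Each $H_i$ earns its reward from actions of total size at most $2\eta$. The load thus tends to at most $\sum_ju_j+2m\eta$ as $\epsilon\to0$. Choosing first $\eta$ and then $\epsilon$ small finishes the proof.
\end{IEEEproof}

We next show that this construction is asymptotically the worst one. We separate the tasks that can use only a little more time than they need from those that can use much more, and bound the debts of the two groups by different arguments.

\begin{theorem}\label{thm:capped}
For $\kappa\ge e$,
\[
\frac{\ln\kappa-4\ln\ln\kappa-4}{\kappa}\le U(\kappa)\le\frac{\ln\kappa}{\kappa-1}.
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem \ref{thm:cascade}. Let $L=\ln\kappa$, and consider a strictly feasible system of spread at most $\kappa$ and load $\rho\le(L-4\ln L-4)/\kappa$. Since $\rho>0$, we have $L>4$ and $L^2<\kappa/L^2$.

\emph{Choice of the groups.} For $z>0$ let $A_z=\{X:c_X<zx_X\}$ and $\theta(z)=\sum_{X\in A_z}c_X$. Then
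\[
\int_0^\infty\frac{\theta(z)}{z^2}\,dz=\sum_Xc_X\frac{x_X}{c_X}=\rho.
\]
Some $z\in[L^2,\kappa/L^2]$ satisfies $\theta(z)\le(1-4/L)z/\kappa$. Otherwise the integral would exceed $(1-4/L)(L-4\ln L)/\kappa\ge\rho$. Fix such a $z$, and put $A=A_z$, $B=S\setminus A$, and $\theta=\theta(z)$. We have $\theta\le1/L^2$, $z\rho\le1/L$, and $\kappa\rho\le L\le z/L$. Therefore
\begin{align}
(z-1)(1-\theta-z\rho)&\ge z(1-2/L^2-1/L)\notag\\
&>z(1-3/L)\ge\kappa(\theta+\rho).\label{eq:gap}
\end{align}

\emph{The debts in $B$ are bounded.} Fix a frame and define $x$, $s$, and $D$ for the set $B$. Suppose that $X\in B$ contributes to $x(\kappa\lambda)$. Then all its actions with positive reward have weight at least $\lambda$, and their total size is $c_X\ge zx_X$. Summing over $B$ gives $D(\lambda)\ge x(\lambda)+y(\lambda)$, where $y(\lambda)=(z-1)x(\kappa\lambda)$. Note that $x+y\le z\rho$. By Lemma \ref{lem:share},
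\begin{align*}
s-x&\ge(1-\theta)(x+y)-\tfrac12(x+y)^2-x\\
&\ge y(1-\theta-z\rho)-x(\theta+\rho).
\end{align*}
We have $\int y\,d\lambda=\frac{z-1}{\kappa}\int x\,d\lambda$. By (\ref{eq:layers}) and (\ref{eq:gap}), $\sum_{X\in B}d_X(\tilde q_X-q^*_X)$ is at least a fixed positive multiple of $\sum_{X\in B}d_Xq^*_X$. This holds whatever the debts in $A$ are, so Lemma \ref{lem:drift} applies.

\emph{The debts in $A$ are bounded.} We use induction in order of decreasing period. Let $X\in A$, and suppose that the tasks of $A$ with longer periods have bounded debts. When $d_X$ exceeds a constant, every action of $X$ with positive reward outweighs all actions of those tasks and of $B$.

Suppose that $X$ then leaves such an action unexecuted in some period. The whole period must be filled by actions with positive reward of tasks $Y\in A$ with $\tau_Y\le\tau_X$. At most $3\tau_X/\tau_Y$ periods of $Y$ meet it, so these actions fill at most $3\theta\tau_X<\tau_X$ slots. This is a contradiction. Hence $X$ earns $Q_X>q^*_X$ whenever its debt is large, and its debt is bounded.
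\end{IEEEproof}

\section{Linear Rewards}\label{sec:linear}

Now let $\kappa=1$, so that task $X$ earns a fixed reward $r_X$ per slot up to a cap, and $q^*_X=r_Xx_X$. The bound of Theorem \ref{thm:cascade} tends to 1 as $\kappa\to1$. The policy is nevertheless far from optimal, because the order of service can oscillate.

\begin{theorem}\label{thm:linear}
For systems with spread 1 and harmonic periods, the utilization bound is exactly $1-1/e$.
\end{theorem}
\begin{IEEEproof}
\emph{Counterexample.} Let $n,K\ge2$. Task $j\in\{0,\dots,n\}$ has period $n^{n+1-j}$ and $c_j=1/n$. Write the slots of a frame in base $n$ as $(t_0,\dots,t_n)$. Under the priority order $0,1,\dots,n$, task $j$ earns reward in the slots whose first zero digit is $t_j$. Its share is $a_j=(1-1/n)^j/n$. Under the reverse order, the tasks of shorter period leave a fraction $j/n$ of each period of $j$. The shares are then $b_0=0$ and $b_j=1/n$ for $j\ge1$. Note that $b_j/a_j$ is strictly increasing in $j$.

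Let $m_j(\phi)=(1-\phi)a_j+\phi b_j$ and $\phi^*=1-1/(2K)$. Set
\[
r_j=m_j(\phi^*)^{-1/2},\qquad q^*_j=r_jm_j(1/K)+\epsilon/r_j.
\]
Let $\phi_k\in\{1/K,\dots,1\}$ equal $k/K$ modulo 1. We claim that
\[
d_j(k)=r_jm_j(\phi_k)+k\epsilon/r_j.
\]
This holds for $k=1$. If it holds for $k$, the weight of task $j$ is $m_j(\phi_k)/m_j(\phi^*)+k\epsilon$. As a function of $b_j/a_j$, this is strictly decreasing when $\phi_k<\phi^*$ and strictly increasing when $\phi_k>\phi^*$. The shares in frame $k$ are therefore $a_j=m_j(0)$ if $\phi_k<1$, and $b_j=m_j(1)$ if $\phi_k=1$. Since $m_j$ is affine, the claim follows for $k+1$.

The debts are never truncated, so task $j$ misses its requirement by $\epsilon/r_j$. We have $m_j(1/K)<1/n$ for all $j$. As $\epsilon\to0$, the load tends to
\[
(1-1/K)\big(1-(1-1/n)^{n+1}\big)+1/K<1.
\]
The system is thus strictly feasible for small $\epsilon$, and its load can be made arbitrarily close to $1-1/e$.

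\emph{Guarantee.} Suppose that a strictly feasible system with $\rho<1-1/e$ is not fulfilled. Let $w_X=r_Xd_X$. Then $\max_Xw_X(K)/K$ stays away from 0 along a sequence $K\to\infty$. The increments of $w_X$ are bounded. Along a subsequence, the linearly interpolated functions $w_X(Kt)/K$, with $w_X(0)=0$, therefore converge uniformly on $[0,1]$ to Lipschitz functions $\bar w_X$.

Let $W=\max_X\bar w_X$. Since $W(0)=0<W(1)$, there is a point $t\in(0,1)$ where all these functions are differentiable, $W(t)>0$, and $W'(t)>0$. Let $B=\{X:\bar w_X(t)=W(t)\}$. For $X\in B$, the function $W-\bar w_X$ has a minimum at $t$, so $\bar w'_X(t)=W'(t)>0$.

Take $h>0$ small and $K$ large, and consider the frames between $Kt$ and $K(t+h)$. Throughout them, each task of $B$ has positive debt and outweighs every task outside $B$. Its debt is larger at the end than at the start. So each $X\in B$ earns less than $q^*_X$ on average over these frames.

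If $\sum_{X\in B}c_X\le1$, let $X$ be a task of longest period in $B$. Each period of $X$ is a union of periods of every task in $B$, so $B$ has at most $\tau_X$ actions with positive reward in it. If $X$ missed one of its own, the others would have to fill all $\tau_X$ slots. Hence $X$ earns $Q_X>q^*_X$, a contradiction.

If $\sum_{X\in B}c_X>1$, apply Lemma \ref{lem:share} to the whole set $S$ at level $\min_{X\in B}w_X$. The tasks of $B$ earn reward in a fraction at least $1-1/e>\sum_{X\in B}x_X$ of each frame. This is again a contradiction.
\end{IEEEproof}

\section{The Approximation Factor}\label{sec:approx}

We now return to the measure used in \cite{HK}.

\begin{theorem}\label{thm:lower}
The Greedy Maximizer is not a 1.31-approximation policy, even for harmonic periods and strictly increasing rewards of spread at most 5.45.
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem:twolevel} with $p=1.31$, $\sigma=0.78$, $\kappa=5.45$, and $\bar\rho=1$. Here $\ln p=0.270027\ldots$ and $pe^{-\sigma}=0.60051\ldots$. The left side of (\ref{eq:absorb}) is $\kappa(\sigma-\ln p-1+pe^{-\sigma})>0.602$. The left side of (\ref{eq:cost}) is below $0.998$.
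\end{IEEEproof}

The criterion of \cite[Theorem 6]{HK} certifies a factor $p$ if $\sum_Xd_X\tilde q_X$ is always at least $1/p$ of its feasible maximum. Take the tasks of Theorem \ref{thm:linear} with nearly equal weights in the order $0,\dots,n$. The ratio approaches $1-1/e$, so this criterion cannot give a factor below $e/(e-1)\approx1.582$. We do better by counting tasks with long periods more heavily. The next lemma shows that such tasks are hard to block.

Let $G(D)=(1+e^D)/2$ for arbitrary periods, and let $G(D)=e^D$ for harmonic periods.

\begin{lemma}\label{lem:window}
Fix a frame and a level. Suppose that the heavy actions of tasks with period at most $\tau_X$ have total size at least $D$. Then each period of $X$ has at most $\tau_X/G(D)$ low slots.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda\ne\varnothing$ be the low slots of a period of $X$, and apply Lemma \ref{lem:cover} to these actions. For harmonic periods, all $M$ pairs are executed within this period. So $M\le\tau_X-|\Lambda|$.

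In general, let $J$ consist of the $\tau_X$ slots ending with the last slot of $\Lambda$, cut off at the start of the frame. For each action, at most one period that meets $\Lambda$ begins before $J$, and the period containing the last slot of $\Lambda$ begins in $J$. So at least half of the $M$ pairs have periods that begin in $J$. These pairs are executed in $J\setminus\Lambda$, which gives $M\le2(\tau_X-|\Lambda|)$.

In both cases the claim follows from $M\ge|\Lambda|(e^D-1)$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
The Greedy Maximizer is a 1.55-approximation policy. For harmonic periods it is a 1.42-approximation policy.
\end{theorem}
\begin{IEEEproof}
For arbitrary periods, let $p=1.55$, $\delta=0.05$, and $\psi(y)=(e^{-1}+e^{-y})/2$. For harmonic periods, let $p=1.42$, $\delta=0.26$, and $\psi(y)=e^{-y}$. Let $\bar\psi$ be the mean of $\psi$ on $[0,\delta]$, and let $\varphi(x)=1-e^{-x}-x/p$. In both cases
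\begin{equation}\label{eq:numbers}
\varphi(1-\delta)>0,\qquad (p-1)(\bar\psi-1/p)>-\varphi(1)>0.
\end{equation}
The three quantities are about $0.00036$, $0.0146$, $0.0130$ in the first case, and $0.0018$, $0.0741$, $0.0721$ in the second.

Suppose that $[(1+\epsilon)pq^*_X]$ is feasible. In this proof, $f$ and $x_X$ refer to these larger requirements, so $\sum_Xx_X\le1$. List the tasks by non-increasing period. Choose $\beta_X\in[0,1]$ with $\sum_X\beta_Xx_X=\min\{\delta,\sum_Xx_X\}$, such that $\beta_X>0$ only if $\beta_Y=1$ for all earlier $Y$. Put $\gamma_X=1+(p-1)\beta_X/\delta$.

Fix a frame and a level $\lambda$. Let $s_X(\lambda)$ and $x_X(\lambda)$ be the contributions of $X$ to $s(\lambda)$ and $x(\lambda)$, with $B=S$. We prove that
\begin{equation}\label{eq:level}
\sum_X\gamma_Xs_X(\lambda)\ge\frac1p\sum_X\gamma_Xx_X(\lambda).
\end{equation}
Integration over $\lambda$ then gives $\sum_X\gamma_Xd_X\tilde q_X\ge(1+\epsilon)\sum_X\gamma_Xd_Xq^*_X$, and Lemma \ref{lem:drift} applies.

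Write $x=x(\lambda)$ and $t=\sum_X\beta_Xx_X(\lambda)$. Then $t\le\delta$ and $x\le1-\delta+t$. Let $I$ be the fraction of low slots. By Lemma \ref{lem:share}, $I\le e^{-x}$. Let $y_X$ be the sum of $x_Y(\lambda)$ over the tasks $Y$ listed before $X$. By Lemma \ref{lem:window}, a fraction at least $I\,G(x-y_X)$ of the periods of $X$ contain a low slot. In those periods $X$ executes all its heavy actions. Hence $s_X(\lambda)\ge I\,G(x-y_X)\,x_X(\lambda)$. Since $G$ is increasing,
\[
\sum_X\gamma_Xs_X(\lambda)\ge1-I+\frac{p-1}{\delta}\,I\int_0^tG(x-y)\,dy.
\]
We compare this bound with $(x+(p-1)t/\delta)/p$, the right side of (\ref{eq:level}). The bound is affine in $I$, so it suffices to check $I=0$ and $I=e^{-x}$.

For $I=0$, we use $x+(p-1)t/\delta\le p$. For $I=e^{-x}$, we have $e^{-x}G(x-y)\ge\psi(y)$, and $\psi$ is decreasing. The difference of the two sides is therefore at least
\[
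\varphi(x)+(t/\delta)(p-1)(\bar\psi-1/p).
\]
The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(1-\delta)>0>\varphi(1)$. So $x\le1-\delta+t$ implies $\varphi(x)\ge(t/\delta)\varphi(1)$. By (\ref{eq:numbers}), the difference is non-negative.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}

We have shown that spare capacity alone does not make the Greedy Maximizer safe, and that no other choice of per-frame multipliers does so. The load that it is guaranteed to handle is governed by the spread of the marginal rewards. We have found this load exactly for strictly increasing rewards, asymptotically for rewards with a cap, and exactly for linear rewards with harmonic periods.

Some questions remain. We have placed the approximation factor between 1.31 and 1.55 but have not determined it. We also do not know $U(\kappa)$ exactly for fixed $\kappa$, including $\kappa=1$ with non-harmonic periods. Finally, our extremal systems use many widely separated periods, and better guarantees may hold when the ratio between periods is bounded.

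\end{document}
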